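# Convergence of Minima of Lipschitz Stochastic Control Problems under Arbitrary Perturbations of Wiener Measure, with Applications to Scenario Trees and Mid-Course Maneuvers

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider all continuous-time stochastic control problems on $[0,1]$ whose cost is 1-Lipschitz in the noise path for the supremum norm, uniformly in the decision. Wiener measure is replaced by an arbitrary law $Q$ on continuous paths with a finite first moment. Let $D$ be the larger of two numbers: the Wasserstein distance from $Q$ to Wiener measure, and the supremum of $|E_Q\,\omega(\tau)|$ over stopping times. For $0<D\le 1/2$, the largest resulting change in an optimal value lies between $D$ and $C\sqrt D\log^6(1/D)$, where $C$ depends only on the dimension of the noise. The exponent $1/2$ cannot be improved, even for martingale laws and one fixed problem with a single decision.

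**Keywords:** narrow convergence, stochastic control, nonanticipativity, scenario trees, causal transport, filtering, mid-course maneuver problems

---

Lucchetti and Wets [**13**] gave conditions under which integral functionals on a reflexive Banach space epi-converge when the underlying measures converge narrowly. Continuous-time stochastic control was among their motivations. In such problems, however, a decision is a nonanticipative function of the noise. A measure can be very close to Wiener measure and still disclose the future of the path, and then the minima do not converge.

The usual remedy is a stronger notion of convergence: the filtration distance [**8**], the nested distance [**14**], or causal transport [**11**, **1**]. Bartl, Beiglböck, Pammer, Schrott and Zhang [**4**] showed that, for continuous processes, the main adapted topologies coincide with the one generated by all optimal stopping problems. Checking closeness in these senses requires control of conditional laws.

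The closest quantitative results bound adapted distances by ordinary ones, for a fixed finite number of stages. Blanchet, Larsson, Park and Wiesel [**5**] obtain a square-root bound when both measures have Lipschitz kernels, and Acciaio, Hou and Pammer [**2**] treat measures with Sobolev densities. In continuous time there are rates for particular schemes [**9**, **17**]. There is also the weak convergence method [**10**], which exploits the martingale property of the approximations but gives no rate.

This paper treats every approximating law of Brownian noise, with no regularity, Markov or bracket assumption. For Lipschitz costs, the error in all problems at once is controlled by the ordinary Wasserstein distance and the errors in $2d$ linear stopping problems (theorem 12). The modulus is a square root up to logarithms, and the exponent is sharp (theorem 16). A necessary and sufficient condition for convergence of the minima follows (theorem 13). Its sufficiency is in the spirit of [**10**]; the rate and its sharpness are, to our knowledge, new.

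## 1. Framework and general results.

Let $\Omega$ be the space of continuous paths $\omega:[0,1]\to\mathbb R^d$ with $\omega(0)=0$, with the supremum norm $\|\cdot\|$. Let $\mathcal A_t=\sigma(\omega(r),r\le t)$, and let $\mu$ be Wiener measure.

Decisions lie in a nonempty measurable space $U$ carrying increasing sub-$\sigma$-fields $\mathcal U_t$, which describe what has been decided by time $t$. A *policy* is a measurable map $u:\Omega\to U$ that is $\mathcal A_t/\mathcal U_t$-measurable for every $t$. For a probability measure $Q$ on $\Omega$, put
$$m_f(Q):=\inf_{u\text{ policy}}\int_\Omega f(u(\omega),\omega)\,Q(d\omega).$$

**Condition 1.** *$f:U\times\Omega\to\mathbb R$ is measurable and $\inf_u f(u,0)>-\infty$.*

**Condition 2.** *$|f(u,\omega)-f(u,\omega')|\le\|\omega-\omega'\|$ for all $u,\omega,\omega'$.*

No topology or convexity is imposed on the decisions.

**Condition 3.** *$\int\|\omega\|\,Q(d\omega)<\infty$.*

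These conditions make $m_f(Q)$ finite. Let $\mathcal W(Q)$ be the infimum of $E\|X-B\|$ over all couplings of $X\sim Q$ and $B\sim\mu$. Define
$$\Delta(Q):=\sup_\tau\Big|\int\omega(\tau(\omega))\,Q(d\omega)\Big|,\qquad D(Q):=\max\{\mathcal W(Q),\Delta(Q)\},$$
where $\tau$ ranges over $(\mathcal A_t)$-stopping times with values in $[0,1]$. For a martingale law, $\Delta(Q)=0$.

Let $X\sim Q$ and let $r$ be an independent uniform variable on $[0,1]$, the *seed*. A Borel map $\Gamma:\Omega\times[0,1]\to\Omega$ *simulates $Q'$ from $Q$ with error $e$* if:

- each $\Gamma(\cdot,r)$ is $\mathcal A_t/\mathcal A_t$-measurable for every $t$;
- $\Gamma(X,r)\sim Q'$;
- $E\|\Gamma(X,r)-X\|\le e$.

The first lemma is the standard use of causal couplings, cf. [**1**].

**Lemma 4.** *Assume conditions 1–3 for $f$, $Q$ and $Q'$. If $\Gamma$ simulates $Q'$ from $Q$ with error $e$, then for every policy $u$,*
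$$m_f(Q)\le Ef(u(\Gamma(X,r)),X)\le\int f(u(\omega),\omega)\,Q'(d\omega)+e .$$
*In particular $m_f(Q)\le m_f(Q')+e$.*

**Proof.** For each fixed $r$, the map $u\circ\Gamma(\cdot,r)$ is a policy, so Fubini's theorem gives the first inequality. The second follows from condition 2. □

**Lemma 5.** *Suppose $\Theta\ge0$, $P(\Theta>y)\le a/y$ for all $y>0$, and $E\Theta^2\le b$ with $b\ge a^2$. Then $E\Theta\le a(2+\log(b/a^2))$.*

**Proof.** Integrate the bound $\min\{1,a/y,b/y^2\}$ on $P(\Theta>y)$. □

We also use the exponential inequality. For a continuous real local martingale $N$ starting at $0$ and $a,y>0$,
$$P\big(|N_t|\ge a\langle N\rangle_t+y\text{ for some }t\big)\le2e^{-2ay}.\tag{1}$$
In particular, $P(\sup|N|\ge y,\ \sup\langle N\rangle\le q)\le2e^{-y^2/2q}$.

The following conventions hold in lemmas 6–10. The letter $C$ denotes constants depending only on $d$. We fix $Q$ with $\delta:=D(Q)>0$ small enough in terms of $d$, and a pair $X\sim Q$, $B\sim\mu$ with $E\|X-B\|\le\delta$. We set
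$$\ell=\log(1/\delta),\qquad n=\lceil\delta^{-3}\rceil,\qquad t_j=j/n,\qquad \mathcal F_j=\sigma(X_t,t\le t_j).$$
An event is *negligible* if its probability is at most $\delta^{10}$. We write $\operatorname{osc}x$ for the largest oscillation of a path over the cells $[t_j,t_{j+1}]$, so that $E\operatorname{osc}B\le\delta$ and $E\operatorname{osc}X\le3\delta$. The centered Gaussian density with covariance $V$ is $\gamma_V$, and $\gamma_t:=\gamma_{t\,\mathrm{Id}}$. Matrices carry the operator norm.

**Lemma 6.** *On an extension of the probability space there are a filtration $(\mathcal H_t)$ with $\mathcal H_{t_j}\supset\mathcal F_j$ and a continuous $(\mathcal H_t)$-martingale $M$ such that $M_0=0$, $\|M\|\le2\ell$, and*
$$R:=\|M-B\|\quad\text{satisfies}\quad ER\le\varepsilon:=C_1\delta\ell^2 ,$$
*where $C_1\ge2$ depends only on $d$. The path of $M$ up to $t_j$ is a function of the path of $X$ up to $t_j$ and of randomness independent of $X$.*

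**Proof.** Let $T$ be the projection of $X_1$ on the ball of radius $\ell$. Then $E|T-X_1|\le\delta+E(|B_1|-\ell)_+\le2\delta$, so $|ET|\le3\delta$. Put $\bar M_j=E[T\mid\mathcal F_j]$.

Fix a coordinate, a sign and $y>0$. Stop at the first $t_j$ at which that signed coordinate of $\bar M_j-X_{t_j}$ exceeds $y$, and at time $1$ if there is none. By optional sampling, $y$ times the probability of an exceedance is at most
$$|ET|+\Delta(Q)+E|T-X_1|\le6\delta.$$
Hence $\Theta=\max_j|\bar M_j-B_{t_j}|$ satisfies $P(\Theta>y)\le C\delta/y$. Since $E\Theta^2\le C\ell^2$, lemma 5 gives $E\Theta\le C\delta\ell$. Thus the increments $z_j=\bar M_j-\bar M_{j-1}$ satisfy $E\max|z_j|\le C\delta\ell$.

We interpolate by disclosing each $z_j$ gradually, as in stochastic localization [**6**]. Take Brownian motions $\beta^j$, independent of each other and of $(X,B)$, and put $O^j_u=uz_j+\beta^j_u$. For $t_{j-1}\le t<t_j$, set $u=(t-t_{j-1})/(t_j-t)$ and
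$$\mathcal H_t=\mathcal F_{j-1}\vee\sigma(\beta^1,\dots,\beta^{j-1})\vee\sigma(O^j_w,\,w\le u).$$
Let $\mathcal H_1=\mathcal F_n\vee\sigma(\beta^1,\dots,\beta^n)$ and $M_t=E[T\mid\mathcal H_t]-ET$.

On the $j$-th cell, $M_t+ET=\bar M_{j-1}+E[z_j\mid\mathcal H_t]$. This is continuous in $t$ by Bayes' formula. It tends to $\bar M_j$ as $t\uparrow t_j$, because $O^j_u/u\to z_j$. The oscillation of $M$ on a cell is at most $2\sup_tE[\max|z_j|\mid\mathcal H_t]$. By Doob's weak inequality and lemma 5, this has expectation at most $C\delta\ell^2$. The bound on $ER$ follows. Finally, replace $(\mathcal H_t)$ by its usual augmentation. □

The process $B$ need not be adapted to $(\mathcal H_t)$. The next lemma produces a Brownian motion from $M$ without looking ahead. Smoothing by independent noise is also the starting point of [**5**]; here the martingale property keeps the error from accumulating in time.

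**Lemma 7.** *There is a Brownian motion $I$ with $E\|I-M\|\le C\sqrt{\varepsilon\ell}$ whose path up to any time $t$ is a function of the path of $M$ up to $t$ and of independent randomness.*

**Proof.** Let $\kappa=1/\varepsilon$. Take $\xi\sim\gamma_\varepsilon$ and a Brownian motion $\beta$, independent of each other and of everything so far. For a path $x$, solve
$$dY^x=\kappa(x+\xi-Y^x)\,dt+d\beta,\qquad Y^x_0=0 .$$

The process $G=B+\xi-Y^B$ is a stationary Ornstein–Uhlenbeck process with covariance $\varepsilon\,\mathrm{Id}$, so $E\|G\|^2\le C\varepsilon\ell$. Itô's formula gives
$$\tfrac d{dt}E[G_t(Y^B_t)^\top]=-\kappa E[G_t(Y^B_t)^\top],$$
so this covariance vanishes. It follows that $G_t$ is uncorrelated with, hence independent of, the past of $Y^B$. Therefore $Y^B$ is a Brownian motion; this is the stationary Kalman filter.

Put $Y=Y^M$. Since $\|Y-Y^B\|\le R$,
$$\|M+\xi-Y\|\le\|G\|+2R.\tag{2}$$
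Let $(\mathcal Y_t)$ be the augmented filtration of $Y$, and define
$$e_t=E[M_t+\xi\mid\mathcal Y_t]-Y_t,\qquad I_t=Y_t-\kappa\int_0^te_r\,dr,\qquad J=\kappa^2\int_0^1|e_r|^2dr .$$
The drift of $Y$ is square integrable, so three classical facts of filtering theory apply ([**7**], [**12**, chapters 7 and 8]):

- $I$ is a $(\mathcal Y_t)$-Brownian motion;
- square integrable $(\mathcal Y_t)$-martingales are continuous;
- the law of $Y$ has a density $p$ with respect to $\mu$, and $\log p(Y)=\kappa\int_0^1e\cdot dI+J/2$.

By (2), Doob's inequalities and lemma 5,
$$E\|e\|\le C\sqrt{\varepsilon\ell}.\tag{3}$$

We claim that $E\sqrt J\le C$. Given $(M,B,\xi)$, the process $Y$ arises from $Y^B$ by a Cameron–Martin shift of $\beta$ of norm at most $\kappa R$. By the Cauchy–Schwarz inequality, for every Borel set $F\subset\Omega$ and $y>0$,
$$P(Y\in F)\le P(8\kappa^2R^2>y)+e^{y/16}\mu(F)^{1/2}.$$
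Take $F=\{p>e^{y/4}\}$, for which $\mu(F)\le e^{-y/4}$. If $J>y$ and $Y\notin F$, then $\kappa\int e\cdot dI\le-J/8-y/8$. By (1), this has probability at most $2e^{-y/32}$. Thus
$$P(J>y)\le P(8\kappa^2R^2>y)+3e^{-y/32},$$
and the claim follows from $\kappa ER\le1$.

Because $M$ is a martingale, $N_t=E[M_t+\xi\mid\mathcal Y_t]-I_t$ is a square integrable $(\mathcal Y_t)$-martingale starting at $0$. Also $de=dN-\kappa e\,dt$. With $q=\operatorname{tr}\langle N\rangle_1$, Itô's formula gives
$$q\le\|e\|^2+2\varepsilon J+2\Big|\int_0^1e\cdot dN\Big| .$$
Take square roots and expectations. The Burkholder–Davis–Gundy inequality with exponent $1/2$, followed by Cauchy–Schwarz, yields
$$E\sqrt q\le E\|e\|+C\sqrt\varepsilon+C(E\|e\|)^{1/2}(E\sqrt q)^{1/2}.$$
By (3), $E\|N\|\le CE\sqrt q\le C\sqrt{\varepsilon\ell}$. Since $Y-I=N-e$, the lemma follows from (2) and (3). □

The opposite direction is harder, because all the information in $(\mathcal H_t)$ must now be produced from a Brownian motion without disclosing its future. We first show that closeness to $B$ forces the bracket of $M$ to be nearly linear, in a Hölder sense. Put $A_t=\langle M\rangle_t-t\,\mathrm{Id}$.

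**Lemma 8.** *Let $\eta\in[\delta,\ell^{-6}]$ be a power of $1/2$. Outside $\{R>\eta\}$ and a negligible event,*
$$|A_t-A_r|\le C\ell\sqrt\eta\,h^{3/4}+2\eta\qquad\text{whenever }0\le t-r\le h\text{ and }h\ge\eta .$$

**Proof.** First let $r<t$ be multiples of $\eta$, and put $h=t-r$. Divide $[r,t]$ into $k=\lceil\sqrt h/\eta\rceil$ parts of length $\theta=h/k$. Then $k\eta\le2\sqrt h$ and $\eta^2\le\theta\le\eta\sqrt h$.

There are only polynomially many intervals and parts in $1/\delta$, so all the estimates below hold simultaneously outside a negligible event. The oscillation of $B$ on each part is at most $C\sqrt{\theta\ell}$. On $\{R\le\eta\}$ the same is true of $M$.

For $Y=M$ or $B$, let $[Y]$ be the sum of the tensor squares of the $k$ increments of $Y$. Then
$$|[M]-[B]|\le Ck\eta\sqrt{\theta\ell}\le C\ell\sqrt{\theta h}.$$
By Itô's formula, each entry of $[Y]-(\langle Y\rangle_t-\langle Y\rangle_r)$ is a stochastic integral whose bracket is at most $C\theta\ell\operatorname{tr}(\langle Y\rangle_t-\langle Y\rangle_r)$. For $B$ we use its own filtration. Apply (1) with $a=(\theta h)^{-1/2}$ and $y=C\ell\sqrt{\theta h}$, and add the three estimates:
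$$|A_t-A_r|\le C\ell\sqrt{\theta/h}\,\big(h+|A_t-A_r|\big).$$
Since $\ell\sqrt{\theta/h}\le\ell\eta^{1/4}\le\ell^{-1/2}$, the last term can be absorbed. This gives $|A_t-A_r|\le C\ell\sqrt\eta\,h^{3/4}$.

For general $r$ and $t$, use the monotonicity of $\langle M\rangle$ and the inner and outer intervals with endpoints in $\eta\mathbb Z$. □

We shall construct the Brownian motion by prescribing its conditional law given $\mathcal H_t$. This idea is familiar from the splitting lemma of repeated games [**3**] and from intertwining [**15**]. A conditional law kept close to $M$ at one spatial scale has a fluctuating total mass. We cancel that fluctuation against a small mass at the next scale, and so on up to scale one.

Let $\phi$ be the probability density proportional to $\exp(-\sqrt{1+|x|^2})$. Its first and second derivatives are bounded by $C\phi$. Put $\phi_S(x)=S^{-d}\phi(x/S)$, $g_S=\phi_S*\gamma_{S^2}$ and $S_l=2^{-l}$.

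**Lemma 9.** *Let $s=2^{-L}$ satisfy $\ell^3\sqrt\varepsilon\le s\le1$. There are a stopping time $\tau>0$, possibly infinite, and adapted, strictly positive probability densities $\rho_t(l,x)$ on $\{0,\dots,L\}\times\mathbb R^d$ such that:*

(a) *$E[\rho_t(l,\cdot)\mid\mathcal H_r]=\rho_r(l,\cdot)*\gamma_{t-r}$ for $r<t$;*

(b) *$\rho_t(l,x)\le2(s/S_l)\,g_{S_l}(x-M_t)$ for $t\le\tau$, and $\rho_t=\rho_\tau*\gamma_{t-\tau}$ for $t>\tau$;*

(c) *$P(\tau\le1)\le C\varepsilon\ell^6/s^2$.*

**Proof.** *The processes at one scale.* For $S=S_l$, put $h=S^{3/2}$. Define a symmetric matrix $v$, a vector $c$ and a scalar $Z$, with $v_0=0$, $c_0=0$, $Z_0=1$, by
$$\Sigma_t=\big(\mathrm{Id}+v_{h\lfloor t/h\rfloor}/h\big)^{1/2},\qquad\lambda_t=c_{S\lfloor t/S\rfloor}/S,$$
$$dv=\mathrm{Id}\,dt-\Sigma\,d\langle M\rangle\,\Sigma,\qquad dc=(\Sigma-\mathrm{Id})\,dM-\Sigma\,d\langle M\rangle\,\lambda,\qquad dZ=Z\lambda\cdot dM .$$
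A superscript $l$ will indicate the scale. All scales are run until the first time $\tau$ at which, for some $l\le L$,
$$\frac{|v^l|}{S_l^2}+\frac{|c^l|}{S_l}+|\log Z^l|=\alpha\,\frac{s}{S_l}.\tag{4}$$
Here $\alpha\le1/2$ is a small constant depending on $d$, fixed below. Up to $\tau$ we have $|v|/h\le\alpha$, so the processes are well defined, and $|\Sigma-\mathrm{Id}|\le\sup|v|/h$. For $l=0$ we have $\lambda=0$ on $[0,1)$, and therefore $Z^0\equiv1$.

*The densities.* For $i\in\{l,l+1\}$ with $i\le L$, and $t\le\tau$, let
$$p^{i,l}_t(x)=Z^i_t\,\big(\phi_{S_l}*\gamma_{S_l^2\mathrm{Id}+v^i_t}\big)(x-M_t-c^i_t).$$
Fix $T$ and $x$. Then $p^{i,l}_t*\gamma_{T-t}(x)=Z^i_t\Psi_t$, where $\Psi_t$ is the convolution of $\phi_{S_l}$ with a Gaussian density, evaluated at $x-M_t-c^i_t$. The covariance of that Gaussian has differential $-d\langle M+c^i\rangle$. By Itô's formula and the heat equation,
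$$d\Psi=-\nabla\Psi\cdot(\Sigma\,dM-\Sigma\,d\langle M\rangle\lambda).$$
In $d(Z^i\Psi)$, the drift is cancelled by the covariation with $Z^i$. Thus $Z^i\Psi$ is a bounded martingale up to $\tau\wedge T$.

Replace $(c,v)$ by $(\vartheta c,\vartheta v)$, $0\le\vartheta\le1$, in the definition of $p^{i,l}$ and differentiate in $\vartheta$. The bounds on the derivatives of $\phi$ and (4) give
$$\big|p^{i,l}_t(x)/g_{S_l}(x-M_t)-1\big|\le C\alpha s/S_l\le s/(8S_l),\tag{5}$$
the last inequality being our choice of $\alpha$.

Let $q_0=1$ and $q_l=1-2^{l-L-1}$ for $1\le l\le L+1$, so that $q_{L+1}=0$. The differences $w_l=q_l-q_{l+1}$ lie in $[s/(2S_l),\,s/S_l]$. For $t\le\tau$, define
$$\rho_t(l,\cdot)=q_l\,p^{l,l}_t-q_{l+1}\,p^{l+1,l}_t ,$$
and continue after $\tau$ as in (b).

By (5), $\rho_t(l,\cdot)$ lies between $\frac12w_l$ and $\frac32w_l$ times $g_{S_l}(\cdot-M_t)$. This gives positivity and (b). The total mass telescopes:
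$$\sum_l(q_lZ^l-q_{l+1}Z^{l+1})=Z^0=1.$$
Property (a) follows by linearity, since $\rho_t*\gamma_{T-t}$ is constant after $\tau$.

*The stopping time.* Put $\sigma=s\ell^{-2}$, and apply lemma 8 with $s^2\ell^{-6}/2<\eta\le s^2\ell^{-6}$. Outside an event of probability at most $C\varepsilon\ell^6/s^2$,
$$|A_t-A_r|\le C\sigma H^{2/3}\qquad\text{whenever }0\le t-r\le H,\quad s^{3/2}\le H\le1 .\tag{6}$$
Assume (6), fix a scale $S$, and consider times up to $\tau\wedge1$.

On a block of length $h$ starting at $r\in h\mathbb Z$,
$$v_t=\big(1-(t-r)/h\big)v_r-\Sigma(A_t-A_r)\Sigma .$$
The first term vanishes at the end of the block. Hence $|v|\le C\sigma S$ throughout, and $|\Sigma-\mathrm{Id}|\le C\sigma S^{-1/2}\le C\ell^{-2}$.

On a block of length $S$ starting at $r\in S\mathbb Z$, (6) gives $|A_t-A_r|\le S/8$. So the trace of $\langle M\rangle$ increases by at most $2dS$, and
$$\int_r^t\Sigma\,d\langle M\rangle=(t-r)\mathrm{Id}+K_t,\qquad|K_t|\le S/2 .$$
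Consequently
$$c_t=\big(1-(t-r)/S\big)c_r-K_tc_r/S+\int_r^t(\Sigma-\mathrm{Id})\,dM .$$
The stochastic integral has bracket at most $C\sigma^2$. By (1), outside a negligible event it is bounded by $C\sigma\sqrt\ell$ on all blocks and at all scales. At the end of a block, $|c|\le|c_r|/2+C\sigma\sqrt\ell$. Therefore $|c|\le C\sigma\sqrt\ell$ throughout, and $|\lambda|\le C\sigma\sqrt\ell/S$.

Since $\operatorname{tr}\langle M\rangle_1\le2d$, one more application of (1) gives $|\log Z|\le C\sigma\ell/S$ outside a negligible event. The left side of (4) is thus at most $Cs/(\ell S)$, which is less than $\alpha s/S$ when $\delta$ is small. By continuity, $\tau=\infty$. This proves (c). □

**Lemma 10.** *On an extension of the probability space there are $W_0=0,W_1,\dots,W_n$ such that each $W_{j+1}-W_j$ has law $\gamma_{1/n}$ and is independent of $\mathcal H_{t_j}\vee\sigma(W_0,\dots,W_j)$, and*
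$$E\max_j|W_j-M_{t_j}|\le C\ell^5\sqrt\varepsilon .$$

**Proof.** Let $s_0$ be the smallest power of $1/2$ that is at least $\ell^3\sqrt\varepsilon$, and let $s_k=2^ks_0$ for $0\le k\le K$, where $s_K=1$. Let $\rho^k,\tau_k$ be given by lemma 9 for $s_k$. Add a last stage with a single label, $\rho^{K+1}_t=\gamma_{1+t}$ and $\tau_{K+1}=\infty$.

The *stage* of step $j$ is $k(j)=\min\{k:\tau_k>t_j\}$. It is adapted and nondecreasing. Put
$$\pi_j=\rho^{k(j)}_{t_j},\qquad\pi'_{j+1}=\rho^{k(j)}_{t_{j+1}},\qquad\gamma=\gamma_{1/n}.$$
By (a),
$$E[\pi'_{j+1}\mid\mathcal H_{t_j}]=\pi_j*\gamma.\tag{7}$$

We construct labels $\Lambda_j$ and positions $V_j,V'_{j+1}$ recursively, through their conditional laws. Draw $(\Lambda_0,V_0)$ from $\pi_0$. Suppose the variables up to $(\Lambda_j,V_j)$ have an $\mathcal H_{t_j}$-measurable probability kernel $\mathsf K_j$, under which $(\Lambda_j,V_j)$ has density $\pi_j$. Adjoin $V'_{j+1}=x$ by means of the $\mathcal H_{t_{j+1}}$-measurable kernel
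$$\mathsf K_j\otimes\gamma(x-V_j)\,\frac{\pi'_{j+1}(\Lambda_j,x)}{(\pi_j*\gamma)(\Lambda_j,x)}\,dx .$$
Under this kernel $(\Lambda_j,V'_{j+1})$ has density $\pi'_{j+1}$, so it is a probability kernel. By (7), its conditional expectation given $\mathcal H_{t_j}$ is $\mathsf K_j\otimes\gamma(x-V_j)\,dx$. So the construction is consistent, and
$$W_{j+1}-W_j:=V'_{j+1}-V_j$$
has law $\gamma$ and is independent of $\mathcal H_{t_j}$ and all earlier variables.

If the stage does not change, set $(\Lambda_{j+1},V_{j+1})=(\Lambda_j,V'_{j+1})$. Otherwise draw this pair afresh from $\pi_{j+1}$. This defines $\mathsf K_{j+1}$, and the extension is $P\otimes\mathsf K_n$.

By (b), the exponential tails of $g_S$, and $1/n\le s_0^2$, outside a negligible event
$$|V_j-M_{t_j}|+|V'_{j+1}-M_{t_{j+1}\wedge\tau_{k(j)}}|\le C\ell S_{\Lambda_j}$$
for all $j<n$ with $k(j)\le K$. Call *bad* the union of this negligible event and the event that stage $K+1$ is used. By (c), it has probability at most $C\varepsilon\ell^6$. By Cauchy–Schwarz, it contributes at most $C\ell^4\sqrt\varepsilon$ to the expectation.

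The label is constant during a stage; call it $\Lambda^{(k)}$. Off the bad event, $W-M$ changes during stage $k$ by at most $C\ell S_{\Lambda^{(k)}}+\operatorname{osc}M$. Given the information at the start of the stage, (b) shows that $S_{\Lambda^{(k)}}$ has expectation at most $C\ell s_k$. By (c), stage $k$ is used with probability at most $C4^{-k}$. Since $K\le C\ell$ and $E\operatorname{osc}M\le C\varepsilon$, the contribution off the bad event is at most
$$C\ell^2\sum_k4^{-k}s_k+C\ell\varepsilon\le C\ell^5\sqrt\varepsilon .\qquad\square$$

We can now prove the main results. Write $\psi(x)=\sqrt x\,\log^6(1/x)$.

**Theorem 11.** Simulation in both directions. *There is a constant $C$, depending only on $d$, with the following property. If $Q$ satisfies condition 3 and $0<D(Q)\le1/2$, then $\mu$ can be simulated from $Q$, and $Q$ from $\mu$, each with error at most $C\psi(D(Q))$.*

**Proof.** If $\delta=D(Q)$ exceeds a fixed positive constant, simulations that ignore their input have error at most $C$. So let $\delta$ be small. By lemma 6, $E\|X-M\|\le\delta+\varepsilon$.

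To simulate $\mu$ from $Q$, take $I$ from lemma 7. Each $I_{t_j}$ is almost surely a Borel function of the seed and of $X$ up to $t_j$. Draw an independent $w\sim\gamma_{1/n}$, set $\omega'(t_{j+1})=w+I_{t_j}$ for $0\le j<n$, and fill in the cells with independent Brownian bridges. Then $\omega'\sim\mu$, and $\omega'$ up to $t_{j+1}$ depends only on the seed and on $X$ up to $t_j$. Moreover,
$$\|\omega'-X\|\le\operatorname{osc}\omega'+|w|+\|I-X\|+\operatorname{osc}X,$$
which has expectation at most $C\ell^{3/2}\sqrt\delta$.

To simulate $Q$ from $\mu$, take $W$ from lemma 10. Let $w_j=W_j-W_{j-1}$, and let $\chi_j$ be the path of increments of $X$ on $[t_{j-1},t_j]$. In the sequence $w_1,\chi_1,w_2,\chi_2,\dots$, each $w_j$ is independent of its predecessors. The joint law is therefore reproduced by taking independent Gaussian $w_j$, and taking each $\chi_j$ to be a suitable Borel function of its predecessors and a fresh seed.

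Given $\omega\sim\mu$, draw $w_1$ from the seed and use $w_{j+1}=\omega(t_j)-\omega(t_{j-1})$ for $1\le j<n$. The resulting path $X$ has law $Q$, and up to $t_{j+1}$ it depends only on the seed and on $\omega$ up to $t_j$. Finally,
$$\|\omega-X\|\le\operatorname{osc}\omega+|w_1|+\max_j|W_j-X_{t_j}|+\operatorname{osc}X .$$
This has expectation at most $C\ell^5\sqrt\varepsilon\le C\psi(\delta)$. □

**Theorem 12.** Error bound for the minima. *Let $Q$ satisfy condition 3, with $0<D(Q)\le1/2$. Then*
$$D(Q)\le\sup_f|m_f(Q)-m_f(\mu)|\le C\sqrt{D(Q)}\,\log^6\frac1{D(Q)},$$
*where the supremum is over all decision spaces and all $f$ satisfying conditions 1 and 2, and $C$ depends only on $d$.*

*Moreover, there is a map $\Gamma$, depending on $Q$ but not on $f$, with the following property. If a policy $u$ is $\theta$-optimal under $Q$, then the randomized policy $u\circ\Gamma$ is $(\theta+2C\psi(D(Q)))$-optimal under $\mu$.*

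**Proof.** The upper bound and the last assertion follow from theorem 11 and lemma 4.

For the lower bound, first let $U$ be a single point. Kantorovich–Rubinstein duality shows that the supremum is at least $\mathcal W(Q)$. Next let $U=[0,1]$, with $\mathcal U_t$ generated by the intervals $[0,r]$, $r\le t$, so that the policies are the stopping times. For a unit vector $e$, put $f_e(u,\omega)=e\cdot\omega(u)$. Then $m_{f_e}(\mu)=0$ and $\sup_e|m_{f_e}(Q)|=\Delta(Q)$. □

**Theorem 13.** Convergence of minima. *For measures $\mu^\nu$ satisfying condition 3, the following are equivalent:*

(i) *$m_f(\mu^\nu)\to m_f(\mu)$ for every $f$ satisfying conditions 1 and 2;*

(ii) *this convergence is uniform over all such $f$;*

(iii) *$\mu^\nu\to\mu$ narrowly, $\|\omega\|$ is uniformly integrable under the $\mu^\nu$, and the minima of the $2d$ stopping problems $\inf_\tau\int\pm\,\omega_i(\tau)\,d\mu^\nu$, $i=1,\dots,d$, tend to $0$.*

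**Proof.** The first two requirements in (iii) are together equivalent to $\mathcal W(\mu^\nu)\to0$. They are also equivalent to convergence of the integrals of all Lipschitz functions. The third is equivalent to $\Delta(\mu^\nu)\to0$. So (i) implies (iii), using the problems in the preceding proof. Theorem 12 shows that (iii) implies (ii); when $D(\mu^\nu)=0$ we have $\mu^\nu=\mu$. Clearly (ii) implies (i). □

## 2. An optimal control problem

Consider the system
$$x(t)=x_0+\int_0^tb(r,x(r),a(r))\,dr+\sigma\omega(t).$$
Here $\sigma$ is any constant matrix, and $b$ is Borel, $K$-Lipschitz in $x$, with $|b(r,0,a)|\le K(1+|a|)$. A decision $u=(a,\tau)$ consists of a control $a$ in a Borel subset of $L^1([0,1];\mathbb R^k)$ and a time $\tau\in[0,1]$. The $\sigma$-field $\mathcal U_t$ is generated by the restriction of $a$ to $[0,t]$ and the events $\{\tau\le r\}$, $r\le t$.

The cost is $f(u,\omega)=g(x(\cdot),u)$, where $g\ge0$ is finite, measurable and $K$-Lipschitz in the trajectory for the supremum norm. Measurability of $f$ follows from Picard iteration, which gives condition 1. By Gronwall's inequality, $f$ is $Ke^K|\sigma|$-Lipschitz in $\omega$, so condition 2 holds after scaling. The noise may be degenerate, the cost may depend on the whole trajectory, and no continuity in the control is needed.

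Suppose the problem is solved on a scenario tree. We call $Q$ a *martingale tree* if it is the law of the polygonal interpolation of a martingale starting at $0$, along a deterministic grid $0=r_0<\dots<r_N=1$. The grid, the branching and the conditional variances are arbitrary.

**Corollary 14.** *If $Q$ is a martingale tree with $\mathcal W(Q)\le1/12$, then for every $f$ satisfying conditions 1 and 2,*
$$|m_f(Q)-m_f(\mu)|\le C\sqrt{\mathcal W(Q)}\,\log^6\frac1{\mathcal W(Q)},$$
*where $C$ depends only on $d$, and in particular not on the number of stages.*

**Proof.** By theorem 12, it suffices to show that $\Delta(Q)\le6\mathcal W(Q)$. Let $(X,B)$ be an optimal coupling. Rounding a stopping time up to the grid gives a stopping time of the discrete martingale. Therefore
$$\Delta(Q)\le E\max_i|X_{r_i}-X_{r_{i-1}}|\le2\mathcal W(Q)+E\max_i|B_{r_i}-B_{r_{i-1}}| .$$
The deviations of $B$ from its chords at the midpoints of the grid intervals have the same joint law as half its increments. The corresponding deviations of $X$ vanish, so those of $B$ are at most $2\|X-B\|$. Hence the last expectation is at most $4\mathcal W(Q)$. □

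Some restriction on the tree is necessary. The empirical measures of independent Brownian paths satisfy $\mathcal W\to0$ almost surely. But each sampled path can be recognized on any initial interval, so one can stop it at the maximum of its first coordinate. Thus $\Delta$ stays bounded away from zero.

## 3. A mid-course maneuver problem

We now show that the square root in theorem 12 is unavoidable. It is enough to take $d=1$, since further coordinates can be left Brownian.

The path is tracked until time $1/2$, when a single correction $u\in[-1,1]$ is chosen. Thus $\mathcal U_t$ is trivial for $t<1/2$ and is the Borel field afterwards. The cost is
$$f(u,\omega)=\tfrac12\,u\,\big(|\omega(1)-\omega(\tfrac12)|-\pi^{-1/2}\big).\tag{8}$$
Conditions 1 and 2 hold. Since $E|B_1-B_{1/2}|=\pi^{-1/2}$, we have $m_f(\mu)=0$.

For $0<a\le1/2$, let $Q_a$ be the law of $\sqrt{1+\zeta a}\,B$, where $\zeta$ is an independent symmetric sign. This is a martingale law, so $\Delta(Q_a)=0$. The change in variance has order $a$, but its first-order effect on the law cancels.

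**Lemma 15.** $\mathcal W(Q_a)\le Ca^2\log^{3/2}(1/a)$.

**Proof.** Use the Lévy–Ciesielski expansion of $B$. Level $0$ has $K_0=1$ coefficient and level $j\ge1$ has $K_j=2^{j-1}$. Coefficients $y_i$ at level $j$ contribute a path of norm at most $K_j^{-1/2}\max|y_i|$. Let $Q^{(j)}$ be the law obtained by multiplying only the levels below $j$ by $\sqrt{1+\zeta a}$. Then $Q^{(0)}=\mu$.

Let $K=2^j\le a^{-2}$. Under $Q_a$, the $K$ coefficients of levels $0,\dots,j$ have $\chi^2$-divergence from the standard Gaussian law equal to
$$\tfrac12\big[(1-a^2)^{-K/2}+(1+a^2)^{-K/2}\big]-1\le CK^2a^4 .$$
This bounds their relative entropy. By the chain rule, it also bounds the expected relative entropy of the conditional law of level $j$ given the lower levels.

Talagrand's inequality [**16**] states that the squared quadratic Wasserstein distance to a standard Gaussian law is at most twice the relative entropy. Both the conditional law and the Gaussian law are rotation invariant. They can therefore be coupled with a common, independent, uniform direction $\Theta$, and with radii whose expected difference is at most $CKa^2$.

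We have $E\max_i|\Theta_i|\le C\sqrt{(j+1)/K_j}$ and $K\le2K_j$. Keeping the other levels equal, we obtain a coupling of $Q^{(j)}$ and $Q^{(j+1)}$ with expected distance at most $Ca^2\sqrt{j+1}$.

Let $J$ be the largest $j$ with $2^j\le a^{-2}$. Summing over $j\le J$ gives $Ca^2\log^{3/2}(1/a)$. Finally, $Q^{(J+1)}$ and $Q_a$ are coupled by rescaling the remaining levels, at a cost of at most
$$Ca\sum_{j>J}2^{-j/2}\sqrt j\le Ca^2\sqrt{\log(1/a)}.\qquad\square$$

**Theorem 16.** Sharpness of the exponent. *For the fixed problem (8), the martingale laws $Q_a$ satisfy $D(Q_a)\to0$ as $a\to0$. There is $c>0$ such that, for all small $a$,*
$$m_f(\mu)-m_f(Q_a)\ge c\,\sqrt{D(Q_a)}\,\log^{-3/4}\frac1{D(Q_a)} .$$

**Proof.** Under $Q_a$, the quadratic variation on $[0,1/2]$ determines $\zeta$. So the choice $u=-\zeta$ is realized by a policy, whose cost is
$$-\frac{\sqrt{1+a}-\sqrt{1-a}}{4\sqrt\pi}\le-\frac a{4\sqrt\pi}.$$
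Now apply lemma 15, noting that $x\mapsto\sqrt x\log^{-3/4}(1/x)$ is increasing on $(0,1)$. □

**Remark.** Theorems 12 and 16 determine the exponent, but not the power of the logarithm. The example concerns approximations that underestimate the minimum. For overestimation, the proof of theorem 11 gives the bound $C\sqrt D\log^{3/2}(1/D)$, and we do not claim that it is optimal. Nor do we claim that corollary 14 is optimal for any particular family of trees. Condition 2 is suited to additive noise; in general it excludes problems in which the control multiplies the increments of the noise.
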